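# The Domain Sizes for which Gibbs Sampling is Correct in Description Logics with Deterministic Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs sampling, which changes one ground atom at a time, can be trapped by the deterministic axioms of a probabilistic ontology. For the Description Logic $\mathcal{ALH}^-$ this is known never to happen. We ask for which numbers $n$ of individuals it happens in richer logics, and call the set of all $n$ for which the chain is regular the *regularity spectrum* of a TBox. We show that the spectra of $\mathcal{ALCHI}$ TBoxes with acyclic role hierarchies are exactly the sets decidable in deterministic linear space, with $n$ written in binary. Each of these sets is already the spectrum of a general $\mathcal{EL}$ TBox of role depth two. Thus there is an $\mathcal{EL}$ TBox whose chain is regular if and only if $n$ is prime, and regularity for all $n$ is undecidable for $\mathcal{EL}$. In contrast, for $\mathcal{ALCH}$ TBoxes of depth one with acyclic role hierarchies, every spectrum is finite or cofinite, and regularity for all $n$ is ExpSpace-complete.

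## 1 Introduction

A probabilistic ontology often has a strict part, which every possible world must satisfy, and a weighted part, which makes some worlds more likely than others. Markov logic [2] gives a semantics to such knowledge bases, and Gibbs sampling is the simplest way to estimate their probabilities. However, strict axioms can split the worlds into regions between which the sampler cannot move. One response is to change the sampler, as in MC-SAT [3]. Gries and Möller [1] instead restrict the strict part to a small Description Logic (DL), $\mathcal{ALH}^-$, and prove that the chain is then regular, whatever the number of individuals.

In a richer DL some TBoxes are unsafe, since $A\equiv B$ already is. Still, one may hope that a reasoner can certify a given TBox once and for all. Since DLs such as $\mathcal{EL}$ and $\mathcal{ALC}$ cannot count, one may also expect regularity to be independent of the number $n$ of individuals once $n$ is large.

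In this paper we show that both expectations fail, and we determine exactly how regularity can depend on $n$. For $\mathcal{ALCHI}$ with acyclic role hierarchies, the set of good domain sizes is always decidable in deterministic linear space. Conversely, every such set is obtained from a general $\mathcal{EL}$ TBox of depth two. It follows that no recursively enumerable fragment captures the $\mathcal{EL}$ TBoxes that are safe for all $n$, even up to logical equivalence. We then identify a class of $\mathcal{ALCH}$ TBoxes, including those of depth one, for which both expectations are correct.

The closest earlier result is due to Gopalan et al. [4], who show that connectivity of the solutions of a propositional formula under single flips is PSpace-complete. It concerns one ground instance, whereas a TBox describes infinitely many. De Sa et al. [5] bound mixing times for certain relational templates with bounded weights. Wang et al. [6] sample models of two-variable sentences exactly in time polynomial in $n$, so the obstacles found here belong to Gibbs sampling and not to the sampling problem. Our characterization is analogous to that of first-order spectra by Jones and Selman [7]. Undecidability in $\mathcal{EL}$ is also known for a different task, reasoning with minimal models [8]. We know of no earlier study of the set of domain sizes on which a TBox has a regular chain.

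Several of our tools are borrowed. Restarting a machine by a clock, and lifting paths through auxiliary variables, follow [4]. Following a deterministic computation in both directions goes back to [9]. Anonymous agents serve as the units of counters in population protocols [10, 11], and an individual visible to all others is the spy point of hybrid logic [12]. The additional difficulty here is that $\mathcal{EL}$ offers no counting, negation or nominals, while *every* model, intended or not, has to be accounted for.

In Sect. 2 we fix notation. Sect. 3 introduces regularity spectra and proves the upper bound. In Sect. 4 we realize all linear-space sets in $\mathcal{EL}$. Sect. 5 treats the decidable case, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Description Logics

We use the standard syntax and semantics of DLs [13]. $\mathcal{EL}$ concepts are built from $\top$ and concept names by $\sqcap$ and $\exists R$. The logic $\mathcal{ALC}$ adds $\neg$, and its other constructors are abbreviations. The letters $\mathcal H$ and $\mathcal I$ indicate role inclusions and inverse roles. A TBox is a finite set of inclusions, and its *depth* is the maximal nesting of $\exists$.

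Concept inclusions may be cyclic. **Role hierarchies are always assumed acyclic**: the role names can be ordered so that in each role inclusion the left name strictly precedes the right one.

The individuals are $[n]=\{1,\dots,n\}$, with $n\ge1$. A *world* is a set of ground atoms over $[n]$ and the names of the TBox $\mathcal T$. A *model* is a world satisfying $\mathcal T$. The *type* of an individual is the set of subconcepts of $\mathcal T$ that it satisfies. We write $\theta$ for the number of sets of subconcepts.

Let $f$ be a surjection between two domains. We use two standard facts, both proved by induction on concepts.

- *Copying.* Given a model on the target of $f$, let an atom hold on the source if its image holds. This gives a model in which $i$ has the type of $f(i)$.
- *Merging.* Given a model on the source, suppose that $f$ identifies only individuals of equal type. The images of its atoms form a model in which $f(i)$ has the type of $i$.

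### 2.2 Gibbs Sampling

As in [1], a knowledge base consists of a deterministic TBox $\mathcal T$ and of axioms and assertions with real weights. There are no deterministic assertions. A model of $\mathcal T$ has probability proportional to the exponential of the total weight of the ground formulas it satisfies. All other worlds have probability 0. A Gibbs step resamples one ground atom conditionally on the others. The chain is *regular with respect to* $\mathcal T$ if, for some $v$, every model leads to every model in $v$ steps with positive probability.

Let $G_n(\mathcal T)$ be the graph whose vertices are the models on $[n]$, two being adjacent if they differ in one atom. Keeping an atom always has positive probability, and flipping it has positive probability exactly if the result is a model. So the chain is regular if and only if $G_n(\mathcal T)$ is connected, whatever the weights. Names that do not occur in $\mathcal T$ only multiply this graph by a hypercube and can be ignored.

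## 3 Regularity Spectra

**Definition 1.** *The regularity spectrum $\mathrm{reg}(\mathcal T)$ is the set of all $n\ge1$ for which $G_n(\mathcal T)$ is nonempty and connected.*

The theorem of [1] says that the spectrum of an $\mathcal{ALH}^-$ TBox contains every $n$. For the union of two TBoxes without common names, the graph is a Cartesian product, so the spectrum is the intersection of the two spectra.

*Example 1.* Consider $\{\top\sqsubseteq\exists v.Z,\ Z\sqcap X\sqsubseteq X',\ Z\sqcap X'\sqsubseteq X\}$. For $n=1$ the atom $Z(1)$ is forced, and there are two isolated models. For $n\ge2$, make $v$ full and delete $Z$ everywhere except at one individual $i$. Clear $X$ and $X'$ at the others, and insert $Z$ at one of them. Then clear $Z,X,X'$ at $i$, and make $Z$ full. The result does not depend on the start, so the spectrum is $\{2,3,\dots\}$.

Inside the spectrum, Gibbs estimates converge to the correct probabilities. Outside it they can be badly wrong, even if the chain starts in a most probable world, as recommended in [1].

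**Proposition 1.** *Let $G_n(\mathcal T)$ have at least two components, and let $\varepsilon>0$. There are weighted assertions and an atom whose probability is within $\varepsilon$ of $1/2$, but whose long-run Gibbs estimate, from any most probable world, is within $\varepsilon$ of 0 or 1.*

*Proof.* Choose models $\mathcal I,\mathcal I'$ in different components at minimal Hamming distance. No third model agrees with them on all atoms where they agree, since it would be closer to both. Give weight $w$ to the atoms true in both and $-w$ to those false in both. As $w\to\infty$, the distribution tends to the uniform one on $\{\mathcal I,\mathcal I'\}$. Conditioned on the component of either model, it tends to the point mass on that model. Take any atom on which they differ. □

Let LinSpace be the class of sets of positive integers decidable deterministically in space $O(\log n)$, that is, in space linear in the binary length of $n$. A world has polynomially many bits in $n$, so to reach this class we have to compress $G_n(\mathcal T)$.

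**Lemma 1.** *Two models of an $\mathcal{ALCHI}$ TBox that assign the same type to each individual are connected.*

*Proof.* Let the models be $\mathcal I,\mathcal I'$. By induction on concepts, every world between $\mathcal I$ and $\mathcal I\cup\mathcal I'$ assigns these same types. Indeed, existential restrictions keep their witnesses, and a new edge can only witness a restriction that holds in $\mathcal I'$. So all these worlds satisfy the concept inclusions. Insert the missing atoms into $\mathcal I$, starting with the last role name in the order. This preserves the role inclusions. Hence $\mathcal I$, and likewise $\mathcal I'$, is connected to $\mathcal I\cup\mathcal I'$. □

**Theorem 1.** *For every $\mathcal{ALCHI}$ TBox $\mathcal T$, the set $\mathrm{reg}(\mathcal T)$ is in LinSpace.*

*Proof.* Call two type assignments $t,t'$ *linked* if they belong to equal or adjacent models. Let $H_n$ be the resulting graph on the type assignments of models. By Lemma 1, it is connected if and only if $G_n(\mathcal T)$ is.

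By symmetry, being linked depends only on the numbers
$$m_{\alpha\beta}=|\{i: t(i)=\alpha,\ t'(i)=\beta\}|.$$
A flipped atom mentions at most two individuals. If $m_{\alpha\beta}\ge3$, we can copy an unmentioned individual in both models and so increase $m_{\alpha\beta}$ by one. If $m_{\alpha\beta}\ge4$, we can merge two unmentioned individuals in both models and so decrease it by one. In either case the models remain equal or adjacent. Hence being linked depends only on the numbers $\min(m_{\alpha\beta},3)$, and can be read from a finite table.

Let $Q_n$ be the quotient of $H_n$ by the permutations that fix the individuals 1 and 2. A vertex consists of $t(1)$, $t(2)$ and the number of other individuals of each type, so it has $O(\log n)$ bits. Vertices and edges can be recognized in space $O(\log n)$ by enumerating the matrices $(m_{\alpha\beta})$. Undirected connectivity is decidable in space logarithmic in the number of vertices [14]. So we can test in space $O(\log n)$ whether $Q_n$ is nonempty and connected.

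It remains to show, for $n>\theta$, that connectivity of $Q_n$ implies that of $H_n$. The converse is clear, and smaller $n$ are handled by a table. Let $\mathcal C$ be a component of $H_n$, and let $\Gamma$ be the group of permutations of $[n]$ that preserve it. Paths in $Q_n$ lift to $H_n$, so every component is $\sigma\mathcal C$ for some $\sigma$ fixing 1 and 2.

For any permutation $\rho$, write $\rho^{-1}\mathcal C=\sigma\mathcal C$ in this way. Then $\rho\sigma\in\Gamma$ maps $(1,2)$ to $(\rho(1),\rho(2))$, so $\Gamma$ is 2-transitive. Since $n>\theta$, an assignment in $\mathcal C$ gives two individuals the same type, so $\Gamma$ contains a transposition. By conjugation it contains all transpositions. Therefore every $\sigma\mathcal C$ equals $\mathcal C$. □

## 4 Deterministic Dependencies in $\mathcal{EL}$

We prove the converse of Theorem 1 in three steps. A set is described by a counter machine, the machine by rules about Boolean variables, and the rules by a TBox.

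### 4.1 Counter Machines

A *machine* has finitely many states, including an accepting state $\mathit{acc}$, and finitely many counters with values in $\{0,\dots,n\}$. The state $\mathit{acc}$ has no outgoing transitions. Every other state has two, concerning the same counter $c$. They are either a decrement (for $c>0$) and a test $c=0$, or an increment (for $c<n$) and a test $c=n$. The source and target of a transition are different. A *configuration* consists of a state and counter values, and it determines a unique run.

**Lemma 2.** *For every $S$ in LinSpace there is a machine such that, for all $n\ge1$, we have $n\in S$ if and only if the run from every configuration reaches $\mathit{acc}$.*

*Proof.* A deterministic Turing machine using space $O(\log n)$ can be simulated with counters bounded by a polynomial in $n$ [15]. Such a counter can be stored as a fixed number of digits in base $n+1$, and $n$ itself is found by incrementing until a test $c=n$ succeeds. This gives a machine $M_0$, with an additional rejecting state, that decides $S$ when started with all counters zero. If it has $a$ states and $b$ counters, this run has fewer than $(n+1)^{a+b}$ steps.

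Add $a+b$ counters that form a clock in base $n+1$. The new machine has a restart routine, which counts all counters down to zero and enters the initial state of $M_0$. It then alternates between one step of $M_0$ and one increment of the clock. It accepts if $M_0$ accepts, and restarts if $M_0$ rejects or the clock overflows.

The restart and increment routines terminate from any of their states, for any counter values. So every run reaches $\mathit{acc}$ or the beginning of the restart routine. From there it reaches $\mathit{acc}$ exactly if $n\in S$. Transitions with equal source and target are avoided by alternating between two copies of the non-accepting states. □

### 4.2 Counting with Single Flips

**Definition 2.** *A rule system has global and local Boolean variables. A valuation of size $n$ gives a value to each global variable, and to each local variable at each $i\in[n]$. For a conjunction $C$ of unnegated local variables, $\langle C\rangle$ means that $C$ holds at some individual. A rule has the form $\varphi\to\psi$, where*

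- *$\varphi$ is a conjunction of literals and expressions $\langle C\rangle$, and a variable negated in $\varphi$ has no other occurrence in $\varphi$;*
- *$\psi$ is $\bot$, a local variable, or an expression $\langle C\rangle$.*

*A valuation is legal if each of the finitely many rules holds at every individual. Two legal valuations are adjacent if they differ in one bit.*

Rules with conclusion $\bot$ can express any propositional constraint on the global variables and the local variables of one individual.

*Example 2.* The rule $D\wedge\langle D\wedge P\rangle\to P$ says that all individuals in $D$ agree on $P$. It does not restrict their number. But a single flip can change their common value only if there is exactly one of them. In this way the sampler counts, although the logic does not.

**Lemma 3.** *For every machine there is a rule system with a global variable $B$ such that the following are equivalent for all $n\ge1$: the run from every configuration reaches $\mathit{acc}$; every component of the legal valuations of size $n$ contains a valuation with $B=0$.*

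*Proof.* Take a global variable $U_v$ for every state or transition $v$, and put $B=U_{\mathit{acc}}$. The *control* of a valuation is $Y=\{v:U_v=0\}$. For each transition $\tau$ from $q$ to $q'$ we allow the controls on the path
$$\{q\}\ -\ \{q,\tau\}\ -\ \{\tau\}\ -\ \{\tau,q'\}\ -\ \{q'\}.$$
We also allow $\{\mathit{acc}\}$, and nothing else. These paths contain all single flips between allowed controls. Among allowed controls, $O_\tau=\bigwedge_{v\ne\tau}U_v$ expresses $Y=\{\tau\}$.

For each counter $j$ take local variables $E_j,F_j,P_j$. Restrict their values at an individual to the four *positions*
$$010\ -\ 110\ -\ 111\ -\ 101,$$
which form an induced path. The value of the counter is the number of individuals with $P_j$. The two middle positions are its *doors*, and they are described by $D_j=E_j\wedge F_j$. For an increment, $110$ is the *entry* and $111$ the *exit*. For a decrement it is the other way round. We impose four conditions.

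1. The doors of $j$ are empty unless $Y$ contains an increment or decrement of $j$.
2. For an increment or decrement $\tau$ from $q$ to $q'$, the exit is empty under control $\{q,\tau\}$, and the entry is empty under control $\{\tau,q'\}$.
3. For such a $\tau$ on counter $j$, we have $O_\tau\to\langle D_j\rangle$ and $O_\tau\wedge D_j\wedge\langle D_j\wedge P_j\rangle\to P_j$. So under control $\{\tau\}$ exactly one door is occupied.
4. If $\tau$ tests counter $j$ for 0 (for $n$), then under control $\{\tau\}$ the variable $P_j$ is false (true) everywhere.

Conditions 1, 2 and 4 are propositional constraints.

A legal valuation *represents* a configuration, whose counter values are as above. Its state is the state in $Y$, if there is one. If $Y=\{\tau\}$, it is the source of $\tau$, unless $\tau$ is an increment or decrement whose exit is occupied. In that case it is the target.

We claim that adjacent valuations represent equal or consecutive configurations.

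- Flipping $E_j$ or $F_j$ changes no counter. Under control $\{\tau\}$ it cannot change which door is occupied.
- Flipping $P_j$ moves an individual between the doors. By 1 and 2, the control is $\{\tau\}$ for an increment or decrement $\tau$ of $j$. By 3, the occupied door changes. So the flip performs or undoes $\tau$.
- Flipping a global variable preserves the configuration, by 2, except between $\{\tau\}$ and $\{\tau,q'\}$ for a test $\tau$. There it performs or undoes $\tau$, by 4.

Conversely, call a valuation *resting* if its control is $\{q\}$ for a state $q$. Every legal valuation is connected to a resting one representing the same configuration: move the control from $\{\tau\}$ towards the represented state if necessary, empty the doors outwards, and drop $\tau$. From a resting valuation the next machine step can be performed. For a test, walk along its path. Otherwise go to $\{q,\tau\}$, put one individual in the entry, go to $\{\tau\}$, and move that individual to the exit.

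So if every run accepts, every legal valuation is connected to one with $B=0$. Suppose some configuration has a run that does not accept. By determinism, this property passes to its successor and to all its predecessors. By the claim, it holds throughout the component of a resting valuation representing that configuration. No valuation in this component has $B=0$. □

### 4.3 From Rules to TBoxes

Fix a rule system with a global variable $B$. We use its variables as concept names, together with $L,L',N,N',J,K$. The role names are $k,u,r,s$, and $p_A$ for every variable $A$. In the intended models, one individual is in $L$ and stores the global variables, while all others are in $N$. Define a translation $*$ by
$$
\begin{array}{lll}
A^*=A, & (\neg A)^*=\exists p_A.N & \text{for local } A,\\
A^*=\exists u.(L\sqcap A), & (\neg A)^*=\exists u.(L\sqcap\exists p_A.N) & \text{for global } A,\\
\langle C\rangle^*=\exists u.(L\sqcap\exists r.C), & \bot^*=L\sqcap N,
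\end{array}
$$
with $\wedge$ read as $\sqcap$. Table 1 defines an $\mathcal{EL}$ TBox $\mathcal T$ of depth at most two.

**Table 1.** The TBox $\mathcal T$. In T3–T8, the *guard* $\exists k.K$ is added as a conjunct to every left-hand side.

| | Axioms | |
|---|---|---|
| T1 | $\top\sqsubseteq\exists k.L$ | |
| T2 | $J\sqcap B\sqsubseteq K$ | |
| T3 | $L\sqsubseteq L'$, $\ L'\sqsubseteq L$, $\ N\sqsubseteq N'$, $\ N'\sqsubseteq N$ | |
| T4 | $L\sqcap J\sqsubseteq\exists s.(N\sqcap J)$, $\ N\sqcap J\sqsubseteq\exists s.(L\sqcap J)$ | |
| T5 | $\top\sqsubseteq\exists u.L$ | |
| T6 | $\top\sqsubseteq\exists p_A.\top$, $\ \exists p_A.L\sqsubseteq A$ | for each variable $A$ |
| T7 | $C\sqsubseteq\langle C\rangle^*$ | for each $\langle C\rangle$ in a rule |
| T8 | $\varphi^*\sqsubseteq\psi^*$ | for each rule $\varphi\to\psi$ |

The TBox cannot force a model to have the intended shape. Instead, every unintended model can switch off the guard, while an intended one has to reach $B=0$ first.

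**Lemma 4.** *We have $1\in\mathrm{reg}(\mathcal T)$. For $n\ge2$, we have $n\in\mathrm{reg}(\mathcal T)$ if and only if every component of the legal valuations of size $n$ contains a valuation with $B=0$.*

*Proof.* $\mathcal{EL}$ concepts are monotone. So inserting an atom can only violate axioms with its name on the left, and deleting it only axioms with its name on the right.

Call a model *open* if some individual is in $L$ but not in $K$. Call it *framed* if, for some $\ell$, we have $L=\{\ell\}$, $N=[n]\setminus\{\ell\}$, and both $J(\ell)$ and $K(\ell)$. In a model that is not open, T1 makes the guard true everywhere.

*Step 1: all open models are connected.* Let $\ell$ be in $L$ but not in $K$. Insert $k(i,\ell)$ for all $i$, which does not affect the guard, and delete all other $k$-atoms. Now the guard is false everywhere. Empty $J$ and then $K$. Make $L$ and $k$ full, and delete everything else. The resulting world is an open model for every $n$, and it does not depend on the start.

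*Step 2: every model is connected to an open one or is framed with $B(\ell)$.* Take a model that is not open. If some $\ell\in L$ lacks $J$ or $B$, we can delete $K(\ell)$ and obtain an open model. So assume $L\subseteq J\cap B$. Make $s$ full, which is possible since $s$ occurs only on right-hand sides. Note that $J$ occurs on the right only in T4, and $B$ only in T6.

- If some $\ell$ is in $L\cap N$, it witnesses both axioms T4. Delete $J$ at all other individuals, and then at $\ell$.
- If $L\cap N=\emptyset$ and $|L|\ge2$, delete $J$ at one member of $L$. Another member remains as a witness.
- If some $i$ is outside $L\cup N$, choose $\ell\in L$ and insert $p_B(\ell,i)$. This affects neither $\exists p_B.L$ nor $\exists p_B.N$. Delete the other $p_B$-edges from $\ell$, and then $B(\ell)$.

In each case a member of $L$ has lost $J$ or $B$, so we reach an open model. If no case applies, the model is framed with $B(\ell)$.

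By T4, a framed model has $N\neq\emptyset$. So there is none for $n=1$, which proves the first assertion. From now on let $n\ge2$.

*Step 3: projection.* A framed model *projects* to a valuation, by reading the global variables at $\ell$ and the local ones at each individual. By T5, every individual has a $u$-edge to $\ell$. Together with T7, this makes $\langle C\rangle^*$ true exactly if $C$ is nonempty. The concept $\bot^*$ is empty. If $A(i)$ is false, then T6 gives $i$ a $p_A$-successor outside $L$, hence in $N$. Thus $\varphi$ implies $\varphi^*$, and $\psi^*$ is equivalent to $\psi$. By T8, the projection is legal.

Moreover, every neighbour of a framed model with $B(\ell)$ is framed. By T2, the flip does not delete $K(\ell)$. The guard therefore still holds everywhere: if an $L$-atom was flipped, then $k$ and $K$ are unchanged, and otherwise T1 applies. So T3 holds before and after the flip, and $L$ and $N$ are unchanged. Finally, T4 provides a member of $N\cap J$, which prevents the deletion of $J(\ell)$.

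*Step 4: lifting.* Call a framed model *tidy* if $r(\ell,i)$ holds for all $i$, and $\ell$ is the only $p_A$-successor of $i$ whenever $A(i)$ holds. Every framed model can be made tidy without changing its projection. Indeed, inserting $r(\ell,i)$ changes no $\langle C\rangle^*$. Where $A(i)$ holds, we can insert $p_A(i,\ell)$ and delete the other $p_A$-edges from $i$.

In a framed, tidy world satisfying T1–T7, all translated expressions have their intended values. So it is a model exactly if its projection is legal. In particular, every legal valuation is the projection of a model. Take $L=L'=\{\ell\}$ and $N=N'=[n]\setminus\{\ell\}$, make $J,K,k,u,r,s$ full, let the global variables be false outside $\ell$, and choose the $p_A$-edges tidily.

Now let $x,x'$ be adjacent legal valuations, with $A(i)$ false in $x$ and true in $x'$. If $A$ is global, we take $i=\ell$. Consider a framed world satisfying T1–T7 that projects to $x'$ and is tidy except that $i$ has a $p_A$-successor in $N$. We claim that it satisfies T8.

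- If $\neg A$ does not occur in $\varphi$, then $\varphi^*$ and $\psi^*$ have the values that $\varphi$ and $\psi$ have in $x'$.
- Otherwise $A$ has no other occurrence in $\varphi$, so $\varphi^*$ has the value that $\varphi$ has in $x$. Where it is true, $\psi$ holds in $x$. By monotonicity $\psi$ holds in $x'$, so $\psi^*$ is true.

From a tidy model projecting to $x$, inserting $A(i)$ gives such a world. From a tidy model projecting to $x'$, insert a $p_A$-edge from $i$ into $N$ and then delete $p_A(i,\ell)$. Both steps give such worlds, and deleting $A(i)$ then gives a tidy model projecting to $x$. So every path of legal valuations lifts, starting from any framed model that projects to its first vertex.

*Step 5: conclusion.* Suppose every component of valuations contains one with $B=0$. By Step 4, every framed model is connected to one without $B(\ell)$, and hence to an open model. By Steps 1 and 2, $G_n(\mathcal T)$ is connected.

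Otherwise, take a component with $B=1$ throughout. The framed models projecting into it form a nonempty set by Step 4. By Step 3 this set is closed under adjacency. It contains no open model, so $G_n(\mathcal T)$ is disconnected. □

### 4.4 The Characterization

**Theorem 2.** *For a set $S$ of positive integers, the following are equivalent:*

1. *$S$ is in LinSpace;*
2. *$S$ is the regularity spectrum of an $\mathcal{EL}$ TBox of depth at most two;*
3. *$S$ is the regularity spectrum of an $\mathcal{ALCHI}$ TBox.*

*Proof.* Given $S$ in LinSpace, Lemmas 2–4 yield an $\mathcal{EL}$ TBox of depth at most two with spectrum $S\cup\{1\}$. If $1\notin S$, add the axioms of Example 1 with fresh names. This shows that 1 implies 2. Clearly 2 implies 3, and 3 implies 1 by Theorem 1. □

In particular, the primes form the spectrum of an $\mathcal{EL}$ TBox, and spectra are closed under complement. Since LinSpace contains PSpace-complete sets, there is also a fixed $\mathcal{EL}$ TBox for which regularity is PSpace-complete when $n$ is given in binary.

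**Corollary 1.** *For $\mathcal{EL}$ TBoxes of depth at most two, regularity for all $n$ is $\Pi^0_1$-complete, and regularity for all sufficiently large $n$ is undecidable. No recursively enumerable class of $\mathcal{EL}$ TBoxes consists, up to logical equivalence, of exactly those that are regular for all $n$.*

*Proof.* Regularity for a given $n$ is decidable, so the first problem is in $\Pi^0_1$. For a Turing machine $M$, let $S_M$ contain those $n$ for which $M$ does not halt on the empty input within $\lfloor\log_2n\rfloor$ steps. This set contains every $n$ if $M$ never halts, and is finite otherwise. A linear-space algorithm for $S_M$, with its space bound, can be computed from $M$, and our constructions are effective. This proves the first two claims.

Equivalence of $\mathcal{EL}$ TBoxes is decidable and preserves spectra. A class as in the last claim would therefore make a $\Pi^0_1$-complete set recursively enumerable. □

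## 5 Tame Deterministic Dependencies

The construction above uses inclusions of depth two in which a name occurs on both sides. We now show that, without inverse roles, such inclusions are needed.

**Definition 3.** *An inclusion $C\sqsubseteq D$ is unate if no concept or role name occurs both under an even and under an odd number of negations in $C\sqcap\neg D$. An $\mathcal{ALCH}$ TBox is tame if each of its concept inclusions is unate or has depth at most one.*

An $\mathcal{EL}$ inclusion is unate if its two sides have no name in common. Tame TBoxes thus include all $\mathcal{ALH}^-$ TBoxes, all $\mathcal{EL}$ TBoxes in the usual normal form, and all acyclic $\mathcal{EL}$ terminologies of any depth.

**Theorem 3.** *Let $\mathcal T$ be tame. If $n>\theta$ and $n\in\mathrm{reg}(\mathcal T)$, then $n+1\in\mathrm{reg}(\mathcal T)$. Hence $\mathrm{reg}(\mathcal T)$ is finite or cofinite, and it contains every $n$ if it contains $1,\dots,\theta+1$.*

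*Proof.* Let $y\ne z$ be in $[n+1]$, and let $\mathcal I$ be a model on $[n+1]\setminus\{z\}$. Form $\mathcal I^{yz}$ by giving $z$ the concept names of $y$, an edge $R(z,j)$ for every $R(y,j)$ with $j\ne y$, and a loop $R(z,z)$ for every $R(y,y)$. As there are no inverse roles, the old individuals keep their types and $z$ gets the type of $y$. So $\mathcal I^{yz}$ is a model.

Let $\mathcal I_1,\mathcal I_2$ be adjacent. If the flipped atom does not have $y$ as its first argument, then $\mathcal I_1^{yz}$ and $\mathcal I_2^{yz}$ are adjacent. Otherwise they differ in this atom and its counterpart for $z$. Let $\mathcal W$ result from $\mathcal I_1^{yz}$ by flipping only the atom for $y$. We check that $\mathcal W$ is a model.

- It lies between two models that differ only in one name. By monotonicity it satisfies the unate inclusions and the role inclusions.
- Inclusions of depth at most one hold at the old individuals as in $\mathcal I_2$. They hold at $z$ as in $\mathcal I_1^{yz}$, because $z$ has no edge to $y$.

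Since $G_n(\mathcal T)$ is connected, all models $\mathcal I^{yz}$ lie in a single component $\mathcal C_{yz}$ of $G_{n+1}(\mathcal T)$.

If $y$ and $z$ have equal types in a model on $[n+1]$, merge $z$ into $y$ and add it again as above. This preserves all types, so the model is in $\mathcal C_{yz}$ by Lemma 1. Since $n+1>\theta$, every model is in some $\mathcal C_{yz}$.

Finally, take two pairs $y,z$ and $y',z'$. Identifying $y$ with $z$ and $y'$ with $z'$ leaves at least $n-1\ge\theta$ classes. By merging, $\mathcal T$ has a model with at most $\theta$ individuals. Copy it along a surjection that is constant on these classes. The result lies in both $\mathcal C_{yz}$ and $\mathcal C_{y'z'}$, so these components coincide. □

Together with Theorem 2, this shows that normalizing an $\mathcal{EL}$ TBox with fresh concept names can change its spectrum. Such a transformation is harmless for subsumption, but not for Gibbs sampling.

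**Theorem 4.** *Deciding whether a tame TBox is regular for all $n$ is ExpSpace-complete. Hardness holds for $\mathcal{ALC}$ TBoxes of depth one.*

*Proof.* For $n\le\theta+1$, a world has exponentially many bits in the size of the TBox. So Theorem 3 and Savitch's theorem give the upper bound.

For hardness, fix a deterministic one-tape Turing machine $M$ for an ExpSpace-complete language. On input $w$ it uses $\nu=2^m$ cells, where $m\ge2$ is polynomial in $|w|$. Its configurations are words in $\Delta^\nu$, and halting configurations repeat. Each symbol of the next configuration is a fixed function $\delta$ of the three nearest symbols, with blanks beyond the ends. If $M$ accepts, it does so in fewer than $|\Delta|^\nu$ steps.

*A ring of cells.* Arrange cells $0,\dots,\nu-1$ in a cycle. Each holds a *letter*, consisting of a phase bit, a reset bit, a carry bit, a digit in base $|\Delta|$, and a current and a previous symbol from $\Delta$. As in Dijkstra's token ring [16], cell 0 is *enabled* if its phase equals that of its predecessor, and any other cell is enabled if the two phases differ. The number of enabled cells is odd.

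An enabled cell is *final* if its successor is enabled too, or if its current symbol shows the accepting state. Any other enabled cell may *fire*, as follows.

- It inverts its phase, which disables it and enables its successor. It saves its current symbol as its previous symbol.
- It copies its predecessor's reset bit. Cell 0 takes its predecessor's carry as its reset bit instead.
- If the new reset bit is 1, it loads its symbol of the initial configuration and clears its digit and carry.
- Otherwise it applies $\delta$ to its predecessor's previous symbol, its own current symbol and its successor's current symbol, using blanks beyond the tape ends. It adds its predecessor's carry to its digit, and stores the overflow as its carry. Cell 0 adds 1 instead.

Firing preserves the number of enabled cells. If there are several, we can advance one of them until some cell is final. If there is one, the run is deterministic. Each full round either resets the ring, or performs a step of $M$ and increments a $\nu$-digit clock whose overflow causes a reset.

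So if $M$ accepts $w$, every ring leads to one with a final cell. If it does not, consider the rings with one enabled cell whose run never meets a final cell. They form a nonempty set, which is closed under firing and under undoing a firing.

*The TBox.* Use $m$ concept names for an address, a name $X_a$ for each letter $a$, and names $\mathit{Free},\mathit{Fin},\mathit{Tag}$. The roles are $\mathit{pre},\mathit{suc},\mathit{twin},r$. The *content*, *left content* and *right content* of an individual are the sets of letters $a$ for which it satisfies $X_a$, $\exists\mathit{pre}.X_a$ and $\exists\mathit{suc}.X_a$, respectively. The axioms are
$$\mathit{Free}\sqsubseteq\exists r.\mathit{Fin},\qquad \neg\mathit{Free}\sqsubseteq\mathit{Cell},$$
where $\mathit{Cell}$ expresses the following.

(a) There are $\mathit{pre}$- and $\mathit{suc}$-successors. The addresses of all $\mathit{pre}$-, $\mathit{suc}$- and $\mathit{twin}$-successors differ from the individual's own by $-1$, $+1$ and $0$ modulo $\nu$, respectively.

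(b) The content is a singleton, or it is $\{a,a'\}$, where the left and right contents are singletons and in this context the cell fires from $a$ to $a'$.

(c) If $\mathit{Fin}$ holds, then either $\exists\mathit{twin}.\mathit{Tag}\sqcap\exists\mathit{twin}.\neg\mathit{Tag}$ holds, or the three contents are singletons that make the cell final.

Addresses can be compared bit by bit, and the set of letters is fixed. So $\mathit{Cell}$ can be written with depth one in polynomial time.

Models with $\mathit{Fin}\ne\emptyset$ exist for all $n$ and are all connected: make $r$, $\mathit{Free}$ and $\mathit{Fin}$ full, in this order, and delete everything else.

Now take a model with $\mathit{Fin}=\emptyset$. Then $\mathit{Free}=\emptyset$, so every address occurs. If two individuals share an address, give them different $\mathit{Tag}$ values, add $\mathit{twin}$-edges from one of them to both, and insert $\mathit{Fin}$ there.

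Otherwise $n=\nu$, and $\mathit{pre}$ and $\mathit{suc}$ describe the cycle of cells. The model represents all rings obtained by choosing one letter from each content. By (b), cells with two letters are not neighbours, so these rings are connected by firing and undoing. By (a), a flip cannot change an address or the cycle. So two adjacent models with $\mathit{Fin}=\emptyset$ represent a common ring. Also, $\mathit{Fin}$ can be inserted only at a final cell. Conversely, contents can be shrunk to singletons, each firing then takes two flips, and $\mathit{Fin}$ can be inserted once a cell is final.

Hence the spectrum contains every $n$ if $M$ accepts $w$, and every $n$ except $\nu$ otherwise. □

## 6 Conclusion

We have characterized the sets of domain sizes on which single-atom Gibbs sampling is regular. For every DL between $\mathcal{EL}$ and $\mathcal{ALCHI}$, with general concept inclusions and acyclic role hierarchies, they are exactly the sets in deterministic linear space. The guarantee of [1] for $\mathcal{ALH}^-$ therefore cannot be extended to an effective test that recognizes all safe $\mathcal{EL}$ TBoxes. For tame TBoxes such a test exists, and the problem is ExpSpace-complete.

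Our results concern correctness in the long run and give no bound on the speed of convergence. We have also not treated the functional and transitive roles mentioned in [1]. Copying an individual can violate functionality, so the proof of Theorem 1 does not carry over, and determining the regularity spectra in that setting remains open.
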